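# Sparse Laplacian Least Squares with No Loss in the Residual

Claude

*Autonomous unpublished manuscript*

## Abstract

The compressive sensing approach to local clustering looks for the sparsest vector $x$ with $\|Lx-y\|\le\varepsilon$, where $L$ is a graph Laplacian. General algorithms for this problem lose a factor of the restricted condition number, which is large whenever the graph has a good cluster. We show that Laplacians need no conditioning assumption. On every connected graph, with vertices weighted by degree, a deterministic polynomial-time algorithm finds a vector with support of size $O(s\log^2 s)$ whose residual is at most that of every vector with support of size $s$. The residual suffers no multiplicative or additive error. The result extends to directed graphs and to a few linear constraints, such as those imposed by labeled nodes. For sparse $y$, or for a single seed, the running time is independent of the number of vertices. Under the Small-Set Expansion Hypothesis, the factor $\log^2 s$ cannot be replaced by any constant.

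## 1 Introduction

Local clustering seeks one cluster of a large graph from a few of its vertices. Most algorithms diffuse mass from these seeds and then cut the graph along a level set [Spielman and Teng, 2004; Andersen et al., 2006]. Another approach starts from the fact that the indicator vector of a small cluster is sparse and lies almost in the kernel of the Laplacian $L$ [Lai and Mckenzie, 2020; Lai and Shen, 2023]. Shen, Lai and Li [2023] removed the need for an initial cut from this approach. They delete a set $T$ of columns and solve, over the whole graph,

$$\min\|x\|_0\quad\text{s.t.}\quad \|L_{V\setminus T}\,x-y\|_2\le\varepsilon, \tag{1}$$

or the corresponding problem with a sparsity budget $s$. Their solver is Subspace Pursuit [Dai and Milenkovic, 2009], analyzed under the restricted isometry property. That property fails for $L$ at the size of a good cluster (Remark 1). This leaves the basic question of the framework open: on which graphs can (1) be solved?

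For general matrices, (1) is NP-hard [Natarajan, 1995]. It is even hard to approximate within $2^{\log^{1-\delta}n}$, unless NP has randomized quasi-polynomial algorithms [Foster et al., 2015]. The best general guarantee we know approaches the optimal $s$-sparse residual with $k=O(\kappa s)$ nonzero entries, where $\kappa$ is the condition number of the Hessian restricted to $O(k)$-sparse vectors [Axiotis and Sviridenko, 2021]. For the Laplacian of a long cycle, $\kappa$ has order $k^4$, so this guarantee is empty.

Some structured cases avoid condition numbers. Das and Kempe [2008] treat tree-like and banded Hessians. Kelner et al. [2023] treat covariances with few outlying eigenvalues in a statistical model. Atamtürk and Gómez [2018] use submodularity when the Hessian is an M-matrix, which $L^\top L$ generally is not. There are also fast local algorithms for PageRank and its $\ell_1$-regularized form [Fountoulakis et al., 2019; Cui et al., 2026; Li et al., 2026]. Their guarantees do not compare the output with the best sparse vector.

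In this paper we prove that the degree-weighted form of (1) can be approximated on **every connected graph** within a factor $O((|T|+1)\log^2 s)$, where $s$ is the optimal sparsity. The tolerance $\varepsilon$ is met exactly. The factor $|T|+1$ disappears if the rows indexed by $T$ are deleted along with the columns (Theorem 2). Both statements follow from a theorem on diagonally dominant matrices that need not be symmetric (Theorem 1). We also give a local implementation (Theorem 3). Finally, we show that a $K$-approximation would distinguish small-set expansion of order $K^{-1/2}$ from expansion $1/2$ (Theorem 4). The squared logarithm therefore corresponds to the logarithmic barrier for small-set expansion.

## 2 Preliminaries

### 2.1 Graph Notations and Concepts

Let $G$ be a graph on $V=[n]$ with positive integer edge weights, adjacency matrix $A$, and degree matrix $D=\operatorname{diag}(d_v)$. Its random walk Laplacian is $L=I-D^{-1}A$. We write $\operatorname{vol}(S)=\sum_{v\in S}d_v$ and $\|r\|_D^2=\sum_v d_vr_v^2$. The standard basis vectors are $e_v$. For a vector $g$ we put $g(S)=\sum_{v\in S}g_v$. Vectors defined on a subset of $V$ are extended by zero.

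**Definition 1.** A square matrix $Q$ is a *grounded Laplacian* if it is invertible, its off-diagonal entries are nonpositive, and its column sums are nonnegative.

If $G$ is connected, examples are the proper principal submatrices of $D-A$, and $D-A$ plus a nonzero nonnegative diagonal matrix. The same constructions apply to $D_{\rm out}-A^\top$ for a strongly connected digraph. A grounded Laplacian is a nonsingular M-matrix. Hence each principal submatrix $Q_{UU}$ is a grounded Laplacian with an entrywise nonnegative inverse [Berman and Plemmons, 1994].

Throughout, $Q$ is a grounded Laplacian and $w_v\ge1$ are vertex weights. Define

$$\operatorname{size}(x)=w(\operatorname{supp}x),\qquad \|g\|_*^2=\sum_v g_v^2/w_v .$$

Then $\|g\|_*\le\|g\|_1$ and $\|g_S\|_1\le\sqrt{w(S)}\,\|g\|_*$. When $w_v=d_v$, we have $\|(D-A)x\|_*=\|Lx\|_D$.

We use the following standard forms of Kato's inequality and the maximum principle.

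**Lemma 1.** *Let $h\in\mathbb R^n$.*

*(a) If $\|\sigma\|_\infty\le1$ and $\sigma_v=\operatorname{sign}(h_v)$ whenever $h_v\ne0$, then $\sigma^\top Qh\ge0$.*

*(b) If $h\ge0$ on $F$ and $h\le0$ off $F$, then $\mathbf 1_F^\top Qh\ge0$.*

*(c) If $(Qh)_v\le0$ whenever $h_v>0$, then $h\le0$.*

*Proof.* For (a), column $j$ contributes at least $|h_j|(Q_{jj}-\sum_{v\ne j}|Q_{vj}|)\ge0$. For (b), the sum $\sum_{v\in F}Q_{vj}$ is nonnegative for $j\in F$ and nonpositive for $j\notin F$. For (c), let $F=\{h>0\}$. Then $Q_{FF}h_F\le(Qh)_F\le0$, so $h_F\le0$ and $F$ is empty. ∎

### 2.2 Compressive Sensing

The restricted isometry constant $\delta_k(\Phi)$ is the least $\delta$ such that $\big|\|\Phi x\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ for all $k$-sparse $x$.

**Remark 1.** Let $L^{in}$ be the Laplacian left after deleting all edges between clusters. Every cluster $C$ satisfies $L^{in}\mathbf 1_C=0$, so $\delta_{|C|}(L)\ge1-\|L-L^{in}\|_2^2$. Thus the two quantities assumed small in Theorem 2 of Shen et al. [2023] cannot be small together.

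Our basic operation is a version of soft thresholding adapted to $Q$.

**Definition 2.** For $\tau>0$, a vector $x$ is a *$\tau$-solution* for $p\in\mathbb R^n$ if its residual $g=p-Qx$ satisfies

$$|g_v|\le\tau w_v\ \text{ for all }v,\qquad g_v=\tau w_v\operatorname{sign}(x_v)\ \text{ whenever }x_v\neq0 .$$

For $Q=I$ this is soft thresholding. For $p\ge0$ it is the divisible sandpile [Levine and Peres, 2009], and it includes $\ell_1$-regularized PageRank. The next lemma is essentially known. Its estimates follow Brezis and Strauss [1973] and Caflisch et al. [2015], and its algorithm is parametric pivoting as in Pang and Chandrasekaran [1985].

**Lemma 2.** *Every $p$ has a unique $\tau$-solution $X_\tau(p)$, computable with $O(n)$ linear solves. It is nonnegative if $p\ge0$. With $g=p-QX_\tau(p)$,*

$$\|g\|_1\le\|p\|_1,\qquad \operatorname{size}(X_\tau(p))\le\|p\|_1/\tau,\qquad \|g\|_*^2\le\tau\|p\|_1 .$$

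*Proof.* We follow a solution for $p-\theta\mathbf 1$ as $\theta$ decreases to zero. For large $\theta$, the vector $Q^{-1}(p-\theta\mathbf 1+\tau w)$ is entrywise negative and is a solution. Label each vertex negative, zero or positive, and let $U$ be the set of vertices with nonzero labels. Keep $x=0$ off $U$, and keep $g_v=\pm\tau w_v$ on $U$ according to the label.

As $\theta$ decreases, $x_U$ increases at rate $Q_{UU}^{-1}\mathbf 1\ge0$. For $v\notin U$, the residual $g_v$ increases at rate $1-Q_{vU}Q_{UU}^{-1}\mathbf 1>0$. When a negative vertex reaches $x_v=0$, relabel it zero. When a zero vertex reaches $g_v=\tau w_v$, relabel it positive. These changes preserve Definition 2, and there are at most $2n$ of them.

If $x,x'$ are solutions with residuals $g,g'$, then $x_v>x'_v$ implies $g_v\ge g'_v$. Lemma 1(c) gives $x\le x'$, and uniqueness follows by symmetry. If $p\ge0$, Lemma 1(c) applied to $-x$ gives $x\ge0$.

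Finally, Lemma 1(a) with $h=x$ and $\sigma=\operatorname{sign}(g)$ gives $\|g\|_1\le\sigma^\top p\le\|p\|_1$. By Definition 2, $\tau\operatorname{size}(x)\le\|g\|_1$ and $\|g\|_*^2\le\tau\|g\|_1$. ∎

### 2.3 Problem Statement

We are given $Q$, $w$, a number $\kappa\ge1$, and a quadratic $f(x)=x^\top Hx-2b^\top x$, where $H$ is symmetric and

$$\|Qh\|_*^2\le h^\top Hh\le\kappa\|Qh\|_*^2\qquad\text{for all }h. \tag{2}$$

The main case is $f(x)=\|Qx-p\|_*^2$, up to an additive constant. It has $\kappa=1$, however badly conditioned $Q$ is.

We are also given an integer $s\ge1$ and a system $Rx=c$ of $t\ge0$ linear equations. All data are rational. Assuming feasibility, let

$$\mathrm{OPT}_s=\min\{f(z): Rz=c,\ \operatorname{size}(z)\le s\}.$$

The task is to find $\hat x$ of small size with $R\hat x=c$ and $f(\hat x)\le\mathrm{OPT}_s$.

## 3 Sparse Least Squares via Covering and Halving

Place a unit of mass at a vertex $v$. Let each vertex $j$ retain up to $w_j/(10s)$ and pass on the excess. The vertices that pass on mass form the *ball*

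$$B_v=\operatorname{supp}X_{1/(10s)}(e_v).$$

By Lemma 2, $w(B_v)\le10s$. A set of weight $5s$ can retain at most half of the mass. We will deduce that every sparse vector decomposes cheaply into vectors supported in these $n$ fixed balls, which gives a convex relaxation.

Rounding the relaxation by sampling would use about $s$ balls, of total weight about $s^2$. We instead discard half of the sampled balls repeatedly, and repair each halving with a sparse correction of mean zero.

### 3.1 Main Algorithm

Increasing $s$ by a factor of at most four, we assume it is a perfect square. Fix an optimal solution $z$. It is the unique minimizer of $f$ subject to $Rx=c$ and $\operatorname{supp}x\subseteq\operatorname{supp}z$. By Cramer's rule, we can compute a polynomially bounded integer $\beta$ such that

$$\|Qz\|_*\le2^\beta,\qquad |z_v|\ge2^{-\beta}\ \text{ if }z_v\neq0,$$

$$2^{-\beta}\|h\|_\infty\le\|Qh\|_*\le2^\beta\|h\|_\infty\quad\text{if }\operatorname{size}(h)\le5s. \tag{3}$$

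Let $N=2^J$ be the least power of two with $N\ge2^{16}\kappa s$.

A *$\Lambda$-atom* is a vector $\xi$ supported in a single ball with $\|Q\xi\|_1\le\Lambda$. The convex hull of the $\Lambda$-atoms is

$$\mathcal K_\Lambda=\Big\{\sum_v h^{(v)}:\ \operatorname{supp}h^{(v)}\subseteq B_v,\ \ \sum_v\|Qh^{(v)}\|_1\le\Lambda\Big\}.$$

---

**Algorithm 1: Laplacian Pursuit**

**Input:** $Q,w,f,\kappa,R,c,s$.

**Output:** A sparse vector $\hat x$ with $R\hat x=c$.

1. Compute the balls. Set $x=0$ and $\rho=2^\beta$.
2. Repeat $3\beta+1$ times:
   - **Relax.** Set $\Lambda=9\sqrt s\,\rho$. Minimize $f(u)$ subject to $Ru=c$ and $u\in x+\mathcal K_\Lambda$. If this is infeasible, go to Step 4.
   - **Round.** Apply Lemma 4 to $u$, and store the result as a candidate.
   - **Prune.** Set $x'=X_\tau(Qu)$ with $\tau=\rho/(16\sqrt s)$. If $\operatorname{size}(x')>4s$, go to Step 4.
   - **Update.** Obtain $x$ by truncating the entries of $x'$ toward zero to multiples of $2^{-\beta-2}\rho$. Then halve $\rho$.
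3. Among the solutions of the linear constraints supported in $\operatorname{supp}x$, store the minimizer of $f$, if there is one.
4. Return the stored candidate with the least value of $f$.

---

**Remark 2.** Alternating between enlargement and pruning comes from Subspace Pursuit, and the use of approximate projections in such a loop comes from Hegde et al. [2015]. Those analyses need a restricted isometry. Here we prove that each round either matches the optimal value or halves the bound $\rho$ on the distance to $z$.

### 3.2 Theoretical Analysis

We treat relaxation, rounding and pruning in turn.

**Lemma 3 (Covering).** *Let $w(S)\le5s$.*

*(a) For each $v\in S$ there is a vector $h^v$ supported in $S\cap B_v$ with*

$$Qh^v=e_v-\omega^v,\qquad \omega^v\ge0,\qquad \|\omega^v\|_1\le1,\qquad \omega^v(S)\le\tfrac12 .$$

*(b) If $h$ is supported in $S$ and $\|Qh\|_*\le\rho$, then $h\in\mathcal K_\Lambda$ for $\Lambda=9\sqrt s\,\rho$.*

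*Proof.* (a) Put $U=S\cap B_v$ and $h^v=Q_{UU}^{-1}(e_v)_U\ge0$. Then $\omega^v=e_v-Qh^v$ vanishes on $U$ and is nonnegative elsewhere. Since the column sums of $Q$ are nonnegative, $\|\omega^v\|_1\le1$.

Let $a=X_{1/(10s)}(e_v)\ge0$, with residual $g=e_v-Qa$. Define $F=\{j\in S:h^v_j\ge a_j\}$. The vector $h^v-a$ is nonnegative on $F$ and nonpositive off $F$, and $Q(h^v-a)=g-\omega^v$. Lemma 1(b) gives $\omega^v(F)\le g(F)$. Both $h^v$ and $a$ vanish on $S\setminus B_v$, so this set lies in $F$. Hence

$$\omega^v(S)=\omega^v(S\setminus B_v)\le\omega^v(F)\le g(F)\le\frac{w(S)}{10s}\le\frac12 .$$

(b) Let $\Omega$ be the $S\times S$ matrix with columns $(\omega^v)_S$. Its $\ell_1$ operator norm is at most $1/2$. Thus $\lambda=(I-\Omega)^{-1}(Qh)_S$ satisfies

$$\|\lambda\|_1\le2\|(Qh)_S\|_1\le2\sqrt{5s}\,\rho .$$

The vectors $h$ and $\sum_v\lambda_vh^v$ are supported in $S$, and their images under $Q$ agree on $S$. They are equal because $Q_{SS}$ is invertible. Finally, $\sum_v|\lambda_v|\,\|Qh^v\|_1\le4\sqrt{5s}\,\rho\le\Lambda$. ∎

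The rounding begins with Maurey's sampling argument [Pisier, 1981]. Its second stage uses the symmetry between two halves of a sample, as in antithetic multilevel Monte Carlo [Giles, 2015]. This symmetry lets us apply the nonlinear map $X_\tau$ without bias. Unbiasedness is essential, because the gradient of $f$ can be arbitrarily large compared with $\Lambda$.

**Lemma 4 (Halving).** *Suppose $Ru=c$, and $u-x$ is given as a convex combination of $\Lambda$-atoms. In deterministic time polynomial in $N$ and the length of the data, one can find $\hat x$ with $R\hat x=c$,*

$$f(\hat x)\le f(u)+\frac{2\kappa\Lambda^2}{N},\qquad \operatorname{size}(\hat x)\le\operatorname{size}(x)+(t+1)(10s+J^2N).$$

*Proof.* We first describe a random process $Y$ that starts at $u$. Each increment $\zeta$ has conditional mean zero. By (2), it therefore raises the conditional expectation of $f$ by

$$\mathbb E[\zeta^\top H\zeta]\le\kappa\,\mathbb E\|Q\zeta\|_*^2 .$$

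*Sampling.* Let $\xi$ be a random atom drawn from the given combination, so that $\mathbb E\xi=u-x$. For $i=1,\dots,N$, draw an independent copy $\xi_i$ and add $(\xi_i-\mathbb E\xi)/N$ to $Y$. Since $\|Q\xi\|_*\le\|Q\xi\|_1\le\Lambda$, each step costs at most $\kappa\Lambda^2/N^2$. After these steps,

$$Y=x+\frac1N\sum_{i=1}^N\xi_i .$$

*Halving.* Maintain $Y=x+\bar\xi-r$, where $\bar\xi$ is the average of a list of atoms. Initially the list is $\xi_1,\dots,\xi_N$ and $r=0$. Split the list into two equal halves, with averages $\bar\xi+\delta$ and $\bar\xi-\delta$. Then $\|Q\delta\|_1\le\Lambda$. Put $a=X_{\Lambda/(JN)}(Q\delta)$. Lemma 2 gives

$$\operatorname{size}(a)\le JN,\qquad \|Q(\delta-a)\|_*^2\le\frac{\Lambda^2}{JN}.$$

Choose a uniform sign $\sigma$. Keep the half with average $\bar\xi+\sigma\delta$, and replace $r$ by $r+\sigma a$. The increment of $Y$ is $\sigma(\delta-a)$. It has mean zero and costs at most $\kappa\Lambda^2/(JN)$.

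After $J$ halvings one atom remains. Every outcome then satisfies $\operatorname{size}(Y-x)\le10s+J^2N$. The costs of all $N+J$ steps add up to at most $2\kappa\Lambda^2/N$.

*Derandomization.* Maintain a probability distribution on at most $t+1$ states of the process, with $\mathbb E[RY]=c$. At each step, expand every state into all its successors. This preserves $\mathbb E[RY]$ and raises $\mathbb Ef(Y)$ by at most the cost of the step.

Now minimize $\mathbb Ef(Y)$ over all distributions on these successors that satisfy $\mathbb E[RY]=c$. This linear program has $t+1$ equality constraints, so a basic optimal solution uses at most $t+1$ states. The expanded distribution is feasible, so the expectation of $f$ does not increase.

At the end, return $\hat x=\mathbb EY$. It satisfies the constraints and the size bound, and $f(\hat x)\le\mathbb Ef(Y)$ by convexity. Each correction $a$ depends only on averages of the given atoms, and each basic solution is determined by its states. Hence all numbers have polynomial length. ∎

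The next lemma replaces a vector that is close to an unknown sparse vector by one that is both close and sparse.

**Lemma 5 (Pruning).** *Suppose $\operatorname{size}(z)\le s$ and $\|Q(u-z)\|_*\le\eta$, where $\eta>0$. Let $x'=X_\tau(Qu)$ with $\tau=\eta/\sqrt s$. Then*

$$\operatorname{size}(x')\le4s,\qquad\|Q(x'-z)\|_*\le4\eta .$$

*Proof.* Put $r=Q(u-z)$, $g=Q(u-x')$ and $q=Q(x'-z)=r-g$. Let $S=\operatorname{supp}z$, $Z=S\cup\operatorname{supp}x'$ and $m=w(Z\setminus S)$.

Apply Lemma 1(a) to $x'-z$, taking $\sigma=\operatorname{sign}(x'-z)$ on $Z$ and $\sigma=-\operatorname{sign}(q)$ off $Z$. On $Z\setminus S$ we have $\sigma_vg_v=\tau w_v$, and on $S$ we have $|g_v|\le\tau w_v$. Therefore

$$\sum_{v\notin Z}|q_v|\le\sum_{v\in Z}\sigma_v(r_v-g_v)\le\tau\Big(\sqrt{s(m+s)}+s-m\Big)\le2\tau s .$$

The expression in parentheses must be nonnegative, which forces $m\le3s$. Hence $w(Z)\le4s$ and $\|g_Z\|_*\le2\eta$.

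Since $r=q+g$, we also have $q_v^2/w_v\le r_v^2/w_v+2\tau|q_v|$. Using this off $Z$ and the triangle inequality on $Z$ gives

$$\|q\|_*^2\le(\|r_Z\|_*+2\eta)^2+\|r_{V\setminus Z}\|_*^2+4\tau^2s\le13\eta^2 .\qquad∎$$

We can now prove the main result.

**Theorem 1.** *Algorithm 1 is deterministic and runs in time polynomial in $s$, $\kappa$ and the input length. Its output satisfies*

$$R\hat x=c,\qquad f(\hat x)\le\mathrm{OPT}_s,\qquad \operatorname{size}(\hat x)=O\big((t+1)\,\kappa s\log^2(2\kappa s)\big).$$

*Proof.* The algorithm always keeps $\operatorname{size}(x)\le4s$. By Lemma 4, every candidate satisfies the constraints and the size bound. It remains to find one with value at most $f(z)$.

Suppose every candidate stored in Step 2 has value greater than $f(z)$. We show by induction that the loop never exits early and maintains

$$\|Q(x-z)\|_*\le\rho . \tag{4}$$

This holds initially by the choice of $\beta$. Assume it at the start of a round. Since $\operatorname{size}(z-x)\le5s$, Lemma 3 shows that $z$ is feasible for the relaxation. Optimality of $u$ gives $\nabla f(u)^\top(z-u)\ge0$, and so by (2),

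$$\|Q(u-z)\|_*^2\le f(z)-f(u). \tag{5}$$

The rounded candidate has value greater than $f(z)$. Lemma 4 then gives

$$f(z)-f(u)<\frac{2\kappa\Lambda^2}{N}\le162\cdot2^{-16}\rho^2 . \tag{6}$$

Thus $\|Q(u-z)\|_*\le\rho/16$. By Lemma 5, $\operatorname{size}(x')\le4s$ and $\|Q(x'-z)\|_*\le\rho/4$. By (3), truncation adds at most $\rho/4$ to this distance. So (4) holds with $\rho/2$ in place of $\rho$.

After the last round, $\rho=2^{-2\beta-1}$. By (3) and (4), $\|x-z\|_\infty\le2^{-\beta-1}$. It follows that $\operatorname{supp}z\subseteq\operatorname{supp}x$, so the candidate from Step 3 has value at most $f(z)$.

Each relaxation is a rational convex quadratic program, which can be solved exactly in polynomial time [Kozlov et al., 1980]. Its solution expresses $u-x$ as a convex combination of at most $n+1$ atoms. Truncation keeps the encoding of $x$ polynomially bounded over all rounds. ∎

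We now return to problem (1).

**Theorem 2.** *Let $G$ be connected, $T\subsetneq V$ and $y\in\mathbb Q^n$. In deterministic time polynomial in $s$ and the input length, one can find $\hat x$ with $\hat x_T=0$ such that*

$$\|L\hat x-y\|_D\le\min\{\|Lz-y\|_D:\ z_T=0,\ \operatorname{vol}(\operatorname{supp}z)\le s\},$$

$$\operatorname{vol}(\operatorname{supp}\hat x)=O\big((|T|+1)\,s\log^2(2s)\big).$$

*If the rows indexed by $T$ are omitted from both residuals, the volume bound improves to $O(s\log^2(2s))$.*

*Proof.* Take $w_v=d_v$. If $T\neq\emptyset$, let $Q=D-A+\operatorname{diag}(\mathbf 1_T)$. Then $D^{-1}Qx=Lx$ whenever $x_T=0$. Apply Theorem 1 to $\|D^{-1}Qx-y\|_D^2$, with $\kappa=1$ and the $|T|$ constraints $x_T=0$. If the rows in $T$ are omitted, use the principal submatrix of $D-A$ on $V\setminus T$, with no constraints.

Suppose $T=\emptyset$. If $s\ge\operatorname{vol}(V)$, use ordinary least squares. Otherwise every competitor $z$ vanishes somewhere, so we try each singleton as $T$ and keep the best result. ∎

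Trying $s=1,2,4,\dots$ until the residual is at most $\varepsilon$ gives the approximation of (1) stated in the introduction.

**Remark 3.** The unweighted norms in (1) are covered as well. In the proof above, take $w=\mathbf 1$, the grounded Laplacian $Q/d_{\max}$, and the objective $\|D^{-1}Qx-y\|_2^2$. Theorem 1 then applies with $\kappa=(d_{\max}/d_{\min})^2$. For the unnormalized Laplacian $D-A$ with unweighted norms, $\kappa=1$ whatever the degrees.

**Remark 4.** Some dependence on $t$ is unavoidable in Theorem 1. Merely finding a sparsest solution of $Rx=c$ is hard within $2^{\log^{1-\delta}n}$, unless NP has quasi-polynomial algorithms [Amaldi and Kann, 1998]. We do not claim that the linear dependence is optimal.

### 3.3 Local Implementation

In this subsection $t=0$ and $f(x)=\|Qx\|_*^2-2b^\top x$. The vector $b$ is given as a list of its nonzero entries. A query at $v$ returns $w_v$ and the nonzero entries of row $v$ and column $v$ of $Q$. Each row and column has at most $\Delta$ such entries. Input numbers have at most $\ell$ bits, and vertex names have unit cost.

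**Lemma 6.** *The vector $X_\tau(p)$ can be computed in time polynomial in $\Delta$, $\ell$, the lengths of $\tau$ and of the sparse list $p$, and*

*(a) $\|p\|_1/\tau$, if $p\ge0$;*

*(b) $\operatorname{size}(h)$, if $p=Qh$ for a given $h$.*

*Proof.* (a) We use the method of Chandrasekaran [1970]. Start with $U=\emptyset$ and $x=0$. While some $v\notin U$ has residual $g_v>\tau w_v$, add $v$ to $U$ and reset $x_U=Q_{UU}^{-1}(p-\tau w)_U$. Since $Q_{UU}^{-1}\ge0$, the vector $x$ only increases. Thus $x\ge0$, $g\ge0$ and $\tau w(U)\le\mathbf 1^\top g\le\|p\|_1$. The procedure ends at the $\tau$-solution within $\|p\|_1/\tau$ steps.

(b) Let $Z=\operatorname{supp}h$. Use (a) to compute $a=X_\tau(2\tau w_Z)$, which has size at most $2w(Z)$. It satisfies $Qa\ge\tau w$ on $Z$ and $Qa\ge-\tau w$ off $Z$.

Let $x=X_\tau(Qh)$, and suppose $x_v-h_v>a_v$. If $v\in Z$, then $(Q(x-h))_v\le\tau w_v\le(Qa)_v$. If $v\notin Z$, then $x_v>0$, so $(Q(x-h))_v=-\tau w_v\le(Qa)_v$. Lemma 1(c) gives $x-h\le a$, and symmetrically $h-x\le a$. Thus $x$ is supported in $U=Z\cup\operatorname{supp}a$, and we can find it by applying Lemma 2 to $Q_{UU}$. ∎

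The next lemma shows that only balls centered on the support of the gradient need to be examined.

**Lemma 7.** *Suppose $\operatorname{size}(h)\le5s$ and $\|Qh\|_*\le\rho$, and let $\Lambda=9\sqrt s\,\rho$. For every $\gamma\neq0$ there are a vertex $v\in\operatorname{supp}\gamma$ and a $\Lambda$-atom $\xi$ supported in $B_v$ with $\gamma^\top\xi\ge\gamma^\top h$.*

*Proof.* Let $S=\operatorname{supp}h$, and solve $Q_{SS}^\top\psi=\gamma_S$. Then

$$\gamma^\top h=\psi^\top(Qh)_S\le\sqrt{5s}\,\rho\,\|\psi\|_\infty .$$

If $\psi=0$, take $\xi=0$. Otherwise let $Z$ be the set where $|\psi|$ is largest. If $j\in Z$ and $\gamma_j=0$, then

$$Q_{jj}\|\psi\|_\infty\le\sum_{i\in S\setminus\{j\}}|Q_{ij}|\,|\psi_i|\le Q_{jj}\|\psi\|_\infty .$$

Equality forces column $j$ of $Q_{ZZ}$ to sum to zero. Since $Q_{ZZ}$ is invertible, some $v\in Z$ has $\gamma_v\ne0$. With $h^v$ from Lemma 3,

$$|\gamma^\top h^v|=|\psi_v-\psi^\top(\omega^v)_S|\ge\|\psi\|_\infty/2 .$$

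One of the atoms $\pm(\Lambda/2)h^v$ has the required property. ∎

**Theorem 3.** *In the setting of this subsection, a vector of size $O(s\log^2(2s))$ and value at most $\mathrm{OPT}_s$ can be found in deterministic time polynomial in $s,\Delta,\ell$ and $\|b\|_0$, independently of $n$. The same holds for the singular matrix $Q=D-A$ of a connected graph, provided $s<w(V)$.*

*Proof.* We replace the relaxation step by conditional gradient steps [Frank and Wolfe, 1956], computing balls only when needed.

Start at $u=x$. At each step let $\gamma=-\nabla f(u)$. By linear programming, find an extreme $\Lambda$-atom $\xi$ maximizing $\gamma^\top\xi$ over the balls centered in $\operatorname{supp}\gamma$. If $\gamma=0$, take $\xi=0$. Under (4), Lemma 7 gives

$$\operatorname{gap}:=\gamma^\top(x+\xi-u)\ \ge\ \gamma^\top(z-u)=f(u)-f(z)+\|Q(u-z)\|_*^2 . \tag{7}$$

Stop if $\operatorname{gap}\le2^{-10}\rho^2$. Otherwise replace $u$ by $u+\theta(x+\xi-u)$, which changes $f$ by at most $-\theta\operatorname{gap}+4\theta^2\Lambda^2$.

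Use $\theta=1$ in the first step. By (7), this gives $f(u)\le f(z)+4\Lambda^2$. Afterwards use $\theta=2^{-13}\rho^2/\Lambda^2$, so that each step lowers $f$ by at least $2^{-11}\theta\rho^2=\Omega(\rho^2/s)$. Cap the number of steps at a sufficiently large multiple of $s^2$.

If the cap is reached, then $f(u)\le f(z)-\rho^2$, and the rounded candidate beats $z$. If the procedure stops earlier, (7) gives (5) with an extra term $2^{-10}\rho^2$. Together with (6), this yields

$$\|Q(u-z)\|_*^2\le226\cdot2^{-16}\rho^2<(\rho/16)^2 .$$

The proof of Theorem 1 therefore applies.

Each $u$ involves $O(s^2)$ atoms and has size $O(s^3)$. Hence $\gamma$ has at most $\|b\|_0+O(\Delta^2s^3)$ nonzero entries. Every call to $X_\tau$ is covered by Lemma 6. The bound $\beta$ involves only submatrices of order $O(s)$. The atoms are vertices of polytopes that do not depend on $\gamma$, so all numbers have polynomial length.

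For $Q=D-A$, let $P$ be the polynomial time bound just obtained, and let $z$ be optimal for the given $s$. If $n\le P+s$, apply Theorem 1 to $Q+e_ve_v^\top$ with the constraint $x_v=0$, for every $v$. Otherwise run the local algorithm on $Q$ for $P$ steps. Some vertex $v$ is neither touched nor in $\operatorname{supp}z$. The execution is then also an execution on the grounded Laplacian $Q+e_ve_v^\top$, and the two objectives agree on vectors that vanish at $v$. ∎

**Remark 5.** Taking $w_v=d_v$ and $b=(D-A)y$ gives a local algorithm for $\|Lx-y\|_D$ when $y$ is sparse. For a seed set $\Gamma$, take $b=\mathbf 1_\Gamma$ instead. The minimum of $f$ along the line through $x$ is $-x(\Gamma)^2/\|Lx\|_D^2$. After rescaling, the output thus has mean one on $\Gamma$, and its value of $\|Lx\|_D$ is at most that of every such vector of size $s$. For a single seed, this is the degree-weighted form of the one-column problem with which Shen et al. [2023] introduce their method.

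## 4 Limits of Approximation

For a regular weighted graph, let $\phi(S)=\mathbf 1_S^\top L\mathbf 1_S/|S|$ be the expansion of $S$. Natarajan and Wu [2014] used small-set expansion to show that restricted isometry is hard to certify. We reduce small-set expansion to (1), with $T=\emptyset$.

**Theorem 4.** *Let $G$ be connected and regular, let $1\le s\le n$ and $K\ge1$, and let $0<\alpha\le1/(100\sqrt K)$. Put*

$$L'=\begin{pmatrix}L+\frac\alpha2I&-\frac\alpha2I\\-\frac\alpha2I&L+\frac\alpha2I\end{pmatrix},\qquad y=\begin{pmatrix}\mathbf 1\\-\mathbf 1\end{pmatrix},\qquad\varepsilon^2=2n-\frac s6 .$$

*(a) If some set of $s$ vertices has expansion at most $\alpha$, then some $x$ with $\|x\|_0\le4s$ satisfies $\|L'x-y\|_2\le\varepsilon$.*

*(b) If $\phi(S)\ge1/2$ whenever $s/100\le|S|\le4Ks$, then no $x$ with $\|x\|_0\le4Ks$ satisfies this inequality.*

Up to a scalar, $L'$ is the random walk Laplacian of a connected regular graph: two copies of $G$ joined by a light matching.

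*Proof.* Let $Q=L+\alpha I$ and $w=\mathbf 1$. Writing $x=(m+h,\,m-h)$, we have

$$\|L'x-y\|_2^2=2\|Lm\|_2^2+2n-2\Psi(h),\qquad\Psi(h)=2\,\mathbf 1^\top Qh-\|Qh\|_2^2 .$$

Note also that $\mathbf 1^\top Q=\alpha\mathbf 1^\top$.

(a) Let $S$ be the given set and $h^0=Q_{SS}^{-1}\mathbf 1\ge0$. By Cauchy–Schwarz,

$$\mathbf 1^\top h^0\ge\frac{s^2}{\mathbf 1_S^\top Q\mathbf 1_S}\ge\frac s{2\alpha}.$$

Thus $Qh^0=\mathbf 1_S-\omega$, where $\omega\ge0$ and $\|\omega\|_1=s-\alpha\mathbf 1^\top h^0\le s/2$.

Let $h=h^0+X_1(\omega)$. By Lemma 2, $\|h\|_0\le2s$ and $Qh=\mathbf 1_S-g$, where both $\|g\|_1$ and $\|g\|_2^2$ are at most $s/2$. Hence $\mathbf 1^\top Qh\ge s/2$ and $\|Qh\|_2^2\le3s$. It follows that $\Psi(h/6)\ge s/12$, so $x=(h,-h)/6$ works.

(b) Here $\|h\|_0\le4Ks$. Let $\theta$ be the $\lceil s/100\rceil$-th largest entry of $|h|$, and obtain $h'$ by clipping $h$ to $[-\theta,\theta]$. The vector $h-h'$ has at most $s/100$ nonzero entries. Since $Q\succeq\alpha I$,

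$$\alpha\|h-h'\|_1\le0.1\sqrt s\,\|Qh\|_2 .$$

Every nonempty level set $\{|h'|>r\}$ with $r\ge0$ has size between $s/100$ and $4Ks$. The sweep form of Cheeger's inequality [Chung, 1997] says that, if $h'\ne0$, one such set satisfies $\phi^2/2\le h'^\top Lh'/\|h'\|_2^2$. Therefore

$$\tfrac18\|h'\|_2^2\le h'^\top Lh'\le h'^\top Qh ,$$

where the second inequality holds because clipping is monotone, $1$-Lipschitz and sign-preserving. So $\|h'\|_2\le8\|Qh\|_2$, and

$$\alpha\|h'\|_1\le16\alpha\sqrt{Ks}\,\|Qh\|_2\le0.16\sqrt s\,\|Qh\|_2 .$$

Combining the two bounds gives $\mathbf 1^\top Qh\le0.26\sqrt s\,\|Qh\|_2$. Hence $\Psi(h)\le0.26^2s<s/12$. ∎

The Small-Set Expansion Hypothesis [Raghavendra and Steurer, 2010] states that for every $\eta>0$ there is $\delta>0$ for which the following is NP-hard. Given a regular graph and $s=\delta n$, decide whether some $s$-set has expansion at most $\eta$ or every $s$-set has expansion at least $1-\eta$.

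**Corollary 1.** *Under this hypothesis, (1) is NP-hard to approximate within any constant factor, even for connected regular weighted graphs and $T=\emptyset$.*

*Proof.* Fix $K$ and a rational $\alpha$ as in Theorem 4. Mixing in a small multiple of the complete graph, we may assume that the graph is connected.

Suppose every $s$-set has expansion at least $1-\eta$. If $s/100\le|S|\le s$, extending $S$ to an $s$-set shows that $1-\phi(S)\le100\eta$. If $s\le|S|\le4Ks$, a random $s$-subset retains in expectation at least a fraction $s^2/(2|S|^2)$ of the internal weight of $S$, so $1-\phi(S)\le8K\eta$. For sufficiently small $\eta$, the two cases of the hypothesis therefore imply the two cases of Theorem 4. ∎

Theorem 4 also gives evidence about the exponent. A factor $\log^{2-2\delta}n$ would distinguish expansion of order $\log^{-1+\delta}n$ from expansion $1/2$. For sets of size such as $\sqrt n$, the polynomial-time algorithms we know need expansion at most $(\log n)^{-1+o(1)}$ [Raghavendra et al., 2010; Arora et al., 2010]. This is a comparison with known algorithms, and we do not prove that $\log^2s$ is optimal.

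## 5 Conclusions

The sparse least squares problem behind compressive sensing approaches to local clustering has a polylogarithmic approximation on every connected graph, with no relaxation of the residual. Restricted isometry, spectral gaps and an initial cut are all unnecessary. Our results concern the optimization problem. Whether its solutions identify a particular cluster still depends on the graph.

We have not optimized the constants or the running time, and we report no experiments. It remains open whether the algorithm can be made nearly linear, whether $\log^2s$ can be replaced by $\log^2(n/s)$, and how the factor must depend on $|T|$ when all rows are kept.
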